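# How Far Beyond Plurality? Lower Bounds for Coalition Control with Symmetric Single-Peaked Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

Barr, Hartman, Aumann and Kraus showed that, under plurality and symmetric single-peaked preferences, a chair can maximize a coalition's seat share in polynomial time, either by adding coalition parties or by deleting opposition parties. We determine how far this extends when seats are proportional to points from a fixed sequence $s_1\ge s_2\ge\cdots$. We cover every efficiently computable sequence that is eventually constant or eventually strictly convex.

With voter counts in binary, adding is polynomial if the sequence is eventually constant or convex, and NP-hard otherwise. Deleting is polynomial if the sequence is eventually constant. Otherwise it has no polynomial algorithm unless FPT = W[1], and under the Exponential Time Hypothesis it has no $N^{o(\log N)}$ algorithm on inputs of size $N$.

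In particular, the Dowdall points $1,\frac12,\frac13,\ldots$ separate the two kinds of control, even when voters are listed one by one. With a favored party, the known pseudo-polynomial algorithms for these two kinds of control do not extend to Dowdall unless FPT = W[1].

## 1 Introduction

In election control, a chair tries to change the outcome, for instance by changing who runs [Bartholdi et al., 1992]. Barr et al. [2025] brought this problem to parliaments, where the chair cares about the joint seat share of a *coalition*, and possibly about a *favored party* inside it. They work with plurality. For symmetric single-peaked (SSP) preferences, they give polynomial algorithms for the coalition objective and pseudo-polynomial algorithms for the two objectives together. They ask what happens under other rules.

Their algorithms rest on locality: a new party takes votes only from its two neighbors on the line. Locality is lost when voters give points to all parties, since a new party then pushes down every party ranked below it. This paper shows when efficient control survives the loss.

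| Rule | CC-ACP | CC-DOP | CCFP-ACP | CCFP-DOP |
|---|---|---|---|---|
| Short (plurality, $t$-approval) | P (T9) | P (T11) | PP (T9) | PP (T11) |
| Long and convex ($1/j$, $2^{1-j}$) | P (T8) | Not P† (T10) | NP-hard (T7) | Not P† (T10) |
| Long, not convex ($1,1,\frac12,\frac13,\ldots$) | NP-hard (T6) | Not P† (T10) | NP-hard (T7) | Not P† (T10) |

**Table 1:** Results for SSP preferences and the compact representation. CC is control for the coalition, and CCFP adds the favored party. ACP is adding coalition parties, and DOP is deleting opposition parties. PP means pseudo-polynomial. † Unless FPT = W[1]; ETH also excludes time $N^{o(\log N)}$.

**Contributions.** Call a point sequence *short* if it is eventually constant, and *long* if it is eventually strictly convex. Every sequence whose second differences eventually keep one sign is of one of these kinds. Assuming FPT ≠ W[1], Table 1 gives two exact boundaries among these rules, for SSP preferences and voter counts in binary:

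- CC-ACP is polynomial if and only if the rule is short or convex.
- CC-DOP is polynomial if and only if the rule is short.

If the second differences are eventually at least inverse-polynomial, as for Dowdall, all our lower bounds hold with polynomially many voters. They then exclude pseudo-polynomial algorithms too. The lower bounds for CC need a coalition that is scattered along the line: for contiguous coalitions, both CC problems are polynomial under every point rule.

The main obstacle is that a voter on a line cannot be confined to one gadget. She scores every party, and her side effects can be much larger than the effect for which she was introduced. We cancel these effects exactly. For deletion there is a second obstacle. Under a convex rule the chair gains from concentrating her deletions, so we must force her to spread them, and we use the budget to do so.

**Organization.** Section 2 defines the problems, and Section 3 collects the tools. Sections 4 and 5 treat adding and deleting. Section 6 lists what remains open. The longer proofs are in the appendix.

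### 1.1 Related Work

The closest work is Barr et al. [2025], whose model we use. Their later paper [Barr et al., 2026] adds bribery, voter control and electoral thresholds, still with one vote per voter.

**Time Complexity.** Hemaspaandra et al. [2014] classify pure scoring rules for single-winner control by adding voters. Yang [2017] shows that Borda voter control is NP-hard for single-peaked preferences. Both results concern a different action and a different objective from ours.

**Single-Peaked Preferences.** Faliszewski et al. [2011; 2014] use locality to solve plurality candidate control in single-peaked and nearly single-peaked elections. Our algorithm for short rules is a routine use of their idea. The name "short" is adapted from work on candidate nomination; see Cechlárová and Schlotter [2026].

**Optimization over Intervals.** Peters [2018] maximizes concave functions of interval counts to elect committees. Once ranks are written as interval counts, our convex case is a problem of this type. We solve it with the cut construction of Ishikawa [2003]. Manurangsi and Sornat [2026] and Alimi et al. [2026] study transposed problems, in which intervals are chosen. Our reductions use Sidon sets, a standard device, and a knapsack equation in the spirit of the large-support examples of Eisenbrand and Shmonin [2006].

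## 2 Model and Definitions

There is a set $P$ of $m$ parties and a coalition $C\subseteq P$. The other parties form the opposition. Each of $n$ voters ranks $P$ strictly. We write $R$ for the set of running parties, and $[\cdot]$ for the indicator of a condition.

**Allocation Rule.** A *point rule* is a fixed sequence of rationals $1=s_1\ge s_2\ge\cdots\ge0$, with $s_j=s(j)$ computable in time polynomial in $j$. Each voter gives $s_j$ points to her $j$-th choice in $R$. The seat share $\pi(R,p)$ is the fraction of all points that $p$ receives. Put

$$\delta_j=s_j-s_{j+1},\qquad \kappa_j=\delta_j-\delta_{j+1}.$$

**Definition 1.** A point rule is

- *short* if $\delta_j=0$ for all large $j$;
- *long* if there is $j_0\ge1$ such that $\kappa_j>0$ for all $j\ge j_0$;
- *convex* if $\kappa_j\ge0$ for all $j$;
- *polynomially curved* if, for some constant $c$, $\kappa_j\ge j^{-c}$ for all large $j$.

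If $\kappa_j\le0$ for all large $j$, the summable sequence $\delta_j$ is eventually nondecreasing, so the rule is short. In a long rule, $\delta_j>0$ for $j\ge j_0$, and every $s_j$ is positive. Dowdall has $\kappa_j=2/(j(j+1)(j+2))$, so it is long, convex and polynomially curved.

**Objectives.** Given $\varphi\in(0,1]$, a favored party $p_F\in C$ and $\rho\in[0,1]$, the objectives are

$$\sum_{p\in C\cap R}\pi(R,p)\ge\varphi, \tag{OBJ-C}$$

$$\pi(R,p_F)\ge\rho\sum_{p\in C\cap R}\pi(R,p). \tag{OBJ-FP}$$

CC asks for the first, and CCFP for both.

**Control Variants.** In ACP, the chair adds at most $k$ parties from a set of at least $k$ coalition *spoilers*. All other parties, including $p_F$, are *permanent*. In DOP, she deletes at most $k$ opposition parties from $P$. Adding opposition parties (AOP) and deleting coalition parties (DCP) are analogous.

The *fixed side* $F$ is the opposition in ACP and the coalition in DOP. Let $\Phi_v$ be the points that voter $v$ gives to $F$, and let $\Phi=\sum_v\Phi_v$. For a given number of running parties, (OBJ-C) is an upper bound on $\Phi$ in ACP and a lower bound on $\Phi$ in DOP.

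### 2.1 Symmetric Single-Peaked Preferences

Parties and voters are rational points on a line, and each voter prefers nearer parties. Any instance can be rescaled to $[0,1]$. The coalition forms $q$ maximal runs of consecutive parties. It is *contiguous* if $q=1$.

**Problem Size.** Only $O(m^2)$ preference orders are possible. The *compact* representation gives the number of voters with each order in binary, while the *extensive* one lists all voters. We write $N$ for the input size. A pseudo-polynomial algorithm is one that is polynomial for the extensive representation. All our polynomial algorithms work for the compact one.

## 3 Technical Lemmas

**Lemma 1.** Under any point rule, adding a party does not increase the share of any party that was already running.

*Proof.* No rank improves, and the total number of points does not decrease. ∎

**Corollary 2.** Under any point rule, CC-AOP and CC-DCP are immune: the chair cannot raise the coalition's share. In CC-ACP and CC-DOP, it is optimal to add or delete as many parties as allowed.

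### 3.1 Ranks as Interval Counts

Let $c_1<\cdots<c_\ell$ be the parties that the chair may add or delete. Let $Y_i$ be the number of running parties among $c_1,\ldots,c_i$.

**Lemma 3.** For each SSP voter $v$ and each $p\in F$, there are $r\ge1$ and $i\le j$, independent of the chair's choice, such that $v$ ranks $p$ in position $r+Y_j-Y_i$. One of $i,j$ is the number of parties $c_h$ to the left of $p$.

*Proof.* The parties that $v$ prefers to $p$ are those strictly between $p$ and $2v-p$. ∎

### 3.2 Layouts

All our reductions use a *layout* of $T$ *sites*. Site $a$ has center $z_a=10\Delta\cdot2^a$, and its parties lie at offsets in $[-\Delta,\Delta]$ from the center. An *action* adds or deletes exactly $k$ parties.

Each site has a list of *states*. These are possible sets of running parties in the site, all of the same size. Choosing one state per site always gives an action, which we call *proper*. A function on proper actions is *separable* if it is a sum of functions that each depend on the state of one site. We write $f\equiv g$ if $f-g$ is separable.

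Voters have nonnegative rational weights, which we round at the end. We also allow several parties of the same side to share a point. To obtain strict preferences, first move each voter slightly so that she is not equidistant from two occupied points. Then spread the parties of each point over a much smaller interval. Polynomially many bits suffice, and the order within a point does not affect $\Phi_v$.

**Lemma 4.** Let $a\le b$, and let $v$ be within $\Delta$ of $(z_a+z_b)/2$. Every site other than $a,b$ is consecutive in her order, and so is the union of sites $a$ and $b$. This union is preceded exactly by the sites strictly between $a$ and $b$.

For $a<b$ and $|\theta|\le2\Delta$, the *link voter* $v(a,b,\theta)$ lies at $(z_a+z_b+\theta)/2$. She ranks site $a$ from right to left and site $b$ from left to right. Moreover,

$$\text{she prefers offset }\xi'\text{ of site }b\text{ to offset }\xi\text{ of site }a\iff \xi+\xi'<\theta. \tag{1}$$

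By Lemma 4, the points that she gives to fixed parties in other sites are separable.

A *guard* is a voter inside a site with a designated *pad*. A pad consists of $L$ non-fixed parties on one point, all running before the chair acts. The guard's *near part* $A_v$ is the number of points that she gives to fixed parties ranked above her pad.

The next lemma lets us check gadgets on near parts alone and ignore all separable side effects. Here "worse" means larger in ACP and smaller in DOP.

**Lemma 5 (Calibration).** Let the rule be long. Consider a layout whose guards have weights $\omega_v\ge0$ of total $\Omega$. Suppose that, for some $\gamma\in(0,1]$:

- **(G1)** The sum $\sum_v\omega_vA_v$ is constant on proper actions, and is worse by at least $\gamma$ on every other action.
- **(G2)** In each site, every state but one has its own guard, of weight at least $\gamma$. On proper actions, her near part is a constant minus $c\cdot[\text{the site is in that state}]$, for some $c\ge\gamma$.
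- **(G3)** $L\ge k+2j_0+16kd(\Omega+1)|F|^2/\gamma^2$, where $d$ is the number of guards in (G2).

Add any further voters, of total weight $\Omega'$, and let $\Psi$ be their contribution to $\Phi$. Let $U$ be a given separable function with $|U|\le B$. Then in polynomial time we can give the guards new nonnegative weights such that:

1. $\Phi=\Phi_0+\Psi+U$ on proper actions, for a known constant $\Phi_0$;
2. every improper action is worse than every proper action by at least $1$.

The new weights are bounded by a polynomial in $d,|F|,\Omega,\Omega',B$ and $1/\gamma$.

In our reductions, the right side of (G3) does not depend on $L$. We always take the least $L$ that satisfies it.

**Rounding.** Let $M$ be $8|F|$ times the number of weighted voters. Replace a voter of weight $\omega$ by $\lfloor M\omega\rfloor$ ordinary voters. Since $0\le\Phi_v\le|F|$, the points of $F$ divided by $M$ are within $1/8$ of the weighted value $\Phi$, for every action.

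## 4 Control by Adding Parties

Theorem 6 shows that, in a long rule, a single violation of convexity makes CC-ACP hard. Theorem 7 shows that with a favored party no violation is needed. Theorems 8 and 9 give the matching algorithms.

**Theorem 6.** For SSP preferences and every long rule that is not convex, CC-ACP is NP-hard under the compact representation. If the rule is also polynomially curved, the same holds under the extensive representation.

The reduction is from Max-Cut, and is given in Appendix C.1. A positive $\kappa_j$ forces the chair to add two spoilers in each site. A negative one restricts her to the inner pair or the outer pair. Link voters can then couple two sites with either sign.

**Theorem 7.** For SSP preferences and every long rule, CCFP-ACP is NP-hard under the compact representation. If the rule is polynomially curved, the same holds under the extensive representation.

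The proof, in Appendix C.2, uses the two objectives to bound $\Phi$ from both sides.

**Theorem 8.** For SSP preferences and every convex rule, CC-ACP can be solved in polynomial time.

*Proof.* By Corollary 2 and Lemma 3, we must minimize a nonnegative combination of terms $s(r+Y_j-Y_i)$. The constraints are $Y_0=0$, $Y_\ell=k$ and $Y_i-Y_{i-1}\in\{0,1\}$. For integers $0\le x\le k$,

$$s(r+x)=s(r)-\delta_rx+\sum_{t=1}^{k}\kappa_{r+t-1}\max(0,x-t).$$

Build a network with nodes $(i,h)$ for $0\le i\le\ell$ and $1\le h\le k$. Placing $(i,h)$ on the source side of a cut means $Y_i\ge h$. Identify $(i,0)$ with the source, and $(i,h)$ with the sink when $h>k$. Add the infinite arcs

$$(i,h)\to(i,h-1),\qquad (i-1,h)\to(i,h),\qquad (i,h)\to(i-1,h-1).$$

Also add infinite arcs from $(0,1)$ to the sink and from the source to $(\ell,k)$. The finite cuts now correspond exactly to the feasible sequences $Y$.

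The value $\max(0,Y_j-Y_i-t)$ is the number of cut arcs among $(j,h+t)\to(i,h)$, for $1\le h\le k$. Its coefficient is nonnegative by convexity, so it can serve as the capacity of these arcs. Since $Y_i$ counts the source-side nodes $(i,h)$, linear terms are represented, up to a constant, by arcs from the source or to the sink. A minimum cut therefore gives an optimal action. ∎

**Theorem 9.** For SSP preferences and a short rule, CC-ACP has a polynomial algorithm and CCFP-ACP a pseudo-polynomial one. For SSP preferences and any point rule, CC-ACP can be solved in time $m^{q+1}N^{O(1)}$.

The proof is in Appendix B.

## 5 Control by Deleting Parties

In DOP the chair maximizes the function that she minimized in ACP, and convexity no longer helps her. Theorem 10 gives a lower bound for all long rules. Theorem 11 covers short rules and coalitions with few runs.

**Theorem 10.** Fix a long rule, and consider SSP preferences under the compact representation. CC-DOP has no polynomial algorithm unless FPT = W[1], and no $N^{o(\log N)}$ algorithm unless ETH fails. If the rule is polynomially curved, both bounds hold under the extensive representation. The same statements hold for CCFP-DOP.

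*Proof Sketch.* We encode a binary constraint problem with $t$ variables. A site contains many equal *bundles* of opposition parties. Bundle sizes are exponential in $t$ and differ between sites. They are chosen so that spending the budget on whole bundles leaves exactly one bundle per site. The surviving bundle encodes a value.

A link voter couples two sites along a whole anti-diagonal of pairs $(i,j)$, with a strength $g(j-i)$ that we do not control. We therefore give each variable a mirror site, whose link voters act along diagonals, with the opposite sign and a strength $g'(i+j)$. Weighting the first family by $g'$ and the second by $g$ makes them cancel exactly. Moving a few voters slightly then penalizes any chosen pairs of values. The full proof is in Appendix C.3. ∎

**Theorem 11.** For SSP preferences and a short rule, CC-DOP has a polynomial algorithm and CCFP-DOP a pseudo-polynomial one. For SSP preferences and any point rule, CC-DOP can be solved in time $m^{q+1}N^{O(1)}$.

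The proof is in Appendix B.

## 6 Conclusion and Future Work

Under plurality, adding allies and deleting rivals are both easy on a line. Among short and long rules, with voter counts in binary and assuming FPT ≠ W[1], adding stays easy exactly for the short and the convex rules. Deleting stays easy exactly for the short ones.

**The Exact Cost of Deletion.** Theorem 10 does not prove NP-hardness, because its reduction is exponential in the number of variables. Is CC-DOP under Dowdall NP-hard, or can it be solved in quasi-polynomial time?

**Other Rules.** We do not classify sequences that are neither short nor long, although the algorithms for convex rules and for fixed $q$ apply to them. We also leave out rules such as Borda, whose points depend on the number of running parties.

**The Favored Party.** For long rules, CCFP-AOP and CCFP-DCP remain open, as does CCFP with a contiguous coalition.

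## A Proofs of the Layout Lemmas

### A.1 Proof of Lemma 4

Let $z=(z_a+z_b)/2$. The distance from $v$ to any party of site $c$ is within $2\Delta$ of $|z_c-z|$.

For $c\ne c'$, the numbers $|z_c-z|$ and $|z_{c'}-z|$ differ by $|z_c-z_{c'}|$ or by $|z_c+z_{c'}-z_a-z_b|$. Both are multiples of $10\Delta$. By uniqueness of binary expansions, they are nonzero unless $\{c,c'\}=\{a,b\}$. Except for this pair, $v$ therefore prefers the whole site whose center is nearer to $z$. Finally, $|z_a-z|=|z_b-z|$, and the nearer centers are exactly those strictly between $z_a$ and $z_b$. ∎

### A.2 Proof of Lemma 5

**Far Parts.** For a guard $v$, let $E_v=\Phi_v-A_v$. By Lemma 4 with $a=b$, her rank of any fixed party depends, on proper actions, only on the state of that party's site. So $E_v$ is separable.

The sequence $\delta_j$ decreases from $j_0$ on and has sum at most $1$. Hence $\delta_j\le2/j$ for $j\ge2j_0$. A fixed party below the pad has rank greater than $L-k$ in every action, and its ranks in two actions differ by at most $k$. By (G3), $E_v$ therefore varies over all actions by at most

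$$\varepsilon:=\frac{2k|F|}{L-k}\le\frac{\gamma^2}{8d(\Omega+1)|F|}.$$

**New Weights.** Let $\chi_1,\ldots,\chi_d$ be the indicators in (G2), with guards $v_i$ and coefficients $c_i$. Every separable function is an affine function of the $\chi_i$. Each coefficient is the difference of its values at two proper actions. Set

$$H=\frac2\gamma\left(\frac{4d|F|B}{\gamma}+\Omega'|F|+1\right).$$

Give each guard $v$ weight $H\omega_v$, and add a correction $\beta_i$ to the weight of $v_i$. Comparing coefficients of $\chi_i$, we see that conclusion 1 holds if

$$-c_i\beta_i+\sum_{i'}e_{ii'}\beta_{i'}=u_i-He_i\qquad(1\le i\le d).$$

Here $e_{ii'}$, $e_i$ and $u_i$ are the coefficients of $\chi_i$ in $E_{v_{i'}}$, $\sum_v\omega_vE_v$ and $U$. Their absolute values are at most $\varepsilon$, $\Omega\varepsilon$ and $2B$, respectively.

Since $c_i\ge\gamma$ and $d\varepsilon\le\gamma/2$, the system is strictly diagonally dominant. Its unique solution can be computed in polynomial time and satisfies

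$$\|\beta\|_\infty\le\frac{2(H\Omega\varepsilon+2B)}{\gamma}\le\frac{H\gamma}{4d|F|}+\frac{4B}{\gamma}<H\gamma.$$

As $\omega_{v_i}\ge\gamma$, all new weights are nonnegative. They also obey the stated polynomial bound.

**Improper Actions.** Over all actions, $\Phi-H\sum_v\omega_vA_v$ varies by at most

$$H\Omega\varepsilon+d|F|\,\|\beta\|_\infty+\Omega'|F|\le\frac{H\gamma}{8}+\frac{H\gamma}{4}+\left(\frac{H\gamma}{2}-1\right)<H\gamma-1.$$

By (G1), an improper action makes $H\sum_v\omega_vA_v$ worse by at least $H\gamma$. Conclusion 2 follows. ∎

## B Proofs of Theorems 9 and 11

**Short Rules.** Suppose that $s_j$ is constant for $j>t$. The running parties that a voter prefers to $p$ form a run next to $p$. So the points of $p$ are determined by its $t$ nearest running neighbors on each side.

Append $t$ dummy parties, ignored by voters, at each end of the line. A *window* is an increasing sequence of $2t+1$ parties that skips no party that must run. Draw an arc between two windows when the last $2t$ parties of one are the first $2t$ of the other. Running sets correspond to paths from the left dummies to the right dummies in this acyclic graph, which has $m^{O(t)}$ nodes.

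Each window determines the points of its middle party. The length of a path determines both the budget used and the total number of points. For CC, dynamic programming finds the largest coalition score for each length. For CCFP, it records all attainable pairs of coalition score and favored-party score. These scores are at most $nm$ and are multiples of a constant unit, so the time is polynomial in $n$ and $N$.

**Few Runs.** The fixed parties form at most $q+1$ runs. For each run, guess the number of running parties $c_h$ to its left. There are at most $m^{q+1}$ guesses. By Lemma 3, $\Phi$ then becomes a sum of functions that each depend on a single $Y_i$. Dynamic programming over the pairs $(i,Y_i)$ optimizes this sum, subject to the guessed values and to the value of $Y_\ell$ given by Corollary 2. ∎

## C Hardness Proofs

We use three known results.

- Deciding whether an unweighted graph has a cut with at least $c$ edges is NP-hard [Garey et al., 1976].
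- Finding a clique with one vertex from each of $t$ given classes is W[1]-hard in $t$ [Cygan et al., 2015].
- Under ETH, 3-coloring a graph with $n_G$ vertices has no $2^{o(n_G)}$ algorithm [Impagliazzo et al., 2001].

### C.1 Proof of Theorem 6

Let a graph with edge set $E$ and a target $1\le c\le|E|$ be given. Fix $j$ with $\kappa_j<0$.

**Construction.** Take $\Delta=20$. There is one site per vertex, followed by one site per edge, and $k=2T$. A vertex site contains the following parties. An edge site is the same, with all offsets divided by $100$.

| Offset | Parties |
|---|---|
| $-1$ | $j_0$ permanent coalition parties and one spoiler |
| $0$ | one opposition party |
| $1$ | $j-1$ permanent coalition parties and two spoilers |
| $4$ | $j_0$ permanent coalition parties and one spoiler |
| $6$ | one opposition party |
| $20$ | a pad of $L$ permanent coalition parties |

Let $x,t,y$ be the numbers of spoilers added at offsets $-1,1,4$, and let $\tau=x+t+y$. A site has two states: $\sigma=0$ means $(x,t,y)=(0,2,0)$, and $\sigma=1$ means $(1,0,1)$.

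**Guards.** Place guards at offsets $-1,0,1,4$ of each site, scaled in the edge sites. With $j_1=2j_0+j+1$, their near parts are

$$\begin{aligned}
A_{-1}&=s(j_0+1+x)+s(j_1+\tau),\\
A_0&=s(1)+s(j_1+\tau),\\
A_1&=s(j+t)+s(j_1+\tau),\\
A_4&=s(j_0+1+y)+s(j_0+j+1+y+t).
\end{aligned}$$

Let $\mu=(\delta_j+\delta_{j+1})/2>0$, and choose

$$\omega_1=1,\qquad \omega_4=\frac{\mu}{\delta_{j_0+1}},\qquad \omega_{-1}=\frac{\mu+\omega_4\delta_{j_0+j+2}}{\delta_{j_0+1}}.$$

When $\tau=2$, the weighted sum of the site's near parts is a constant plus

$$s(j+2-x-y)-\mu(x+y).$$

This equals $s_{j+2}$ in both states. When $x+y=1$, it is larger by $-\kappa_j/2>0$.

To handle $\tau\ne2$, let $\lambda=(\delta_{j_1+1}+\delta_{j_1+2})/2$. Add $\omega_0\lambda(\tau-2)$ to each site's sum. The added terms total zero in every action. By convexity from $j_0$ on, the function $s(j_1+\tau)+\lambda(\tau-2)$ exceeds its value at $2$ by at least $\kappa_{j_1+1}/2$ whenever $\tau\ne2$. The other three guards contribute a bounded amount. Hence a large constant $\omega_0$ gives (G1).

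The guards at offset $-1$ give (G2). In both conditions, $\gamma$ is a constant that depends only on the rule.

**Link Voters.** Let $a$ be a vertex site and $e$ an edge site. The offsets of $e$ lie in $[-0.01,0.2]$. By (1), the voter $v(a,e,2.5)$ ranks all of $e$ between offsets $4$ and $1$ of $a$. The voter $v(a,e,0.5)$ ranks all of $e$ between offsets $1$ and $0$ of $a$.

For either voter, only one fixed party has a rank that depends on both states, namely the party at offset $0$ of $e$. Its rank is $r+\sigma_e+\sigma_a$ for the first voter and $r'+\sigma_e+(1-\sigma_a)$ for the second, where $r,r'>L$. Thus

$$\Phi_{v(a,e,2.5)}\equiv\kappa_r\sigma_a\sigma_e,\qquad \Phi_{v(a,e,0.5)}\equiv-\kappa_{r'}\sigma_a\sigma_e.$$

For each edge $e=\{a,b\}$, use $v(a,e,2.5)$ and $v(b,e,0.5)$, with their respective weights $2/\kappa_r$ and $2/\kappa_{r'}$. Their total contribution satisfies

$$\Psi\equiv Q:=\sum_{e=\{a,b\}}(2\sigma_e-1)(\sigma_a-\sigma_b).$$

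**Correctness.** Apply Lemma 5 with $U=Q-\Psi$. Then $\Phi=\Phi_0+Q$ on proper actions, and the minimum of $\Phi$ is attained at a proper action. The best choice of $\sigma_e$ contributes $-|\sigma_a-\sigma_b|$. So the minimum of $Q$ is minus the size of a maximum cut.

Round the weights. Choose $\varphi$ so that, with $k$ spoilers added, (OBJ-C) says that $F$ receives at most $M(\Phi_0-c+\frac12)$ points. If this gives $\varphi\notin(0,1]$, the answer is immediate and we output a fixed instance. By Corollary 2, control succeeds exactly when there is a cut with at least $c$ edges.

There are polynomially many parties, and all weights have polynomially many bits. If the rule is polynomially curved, the link weights are polynomially bounded. By Lemma 5, so is the number of voters. ∎

### C.2 Proof of Theorem 7

**Construction.** Use the sites of C.1 with no parties and no guard at offset $1$. The formulas for the other near parts hold with $j=1$ and $t=0$. Take $k=T$ and the states $(x,y)=(\sigma,1-\sigma)$.

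When $\tau=1$, the coefficient of $x$ is $\delta_{j_0+1}+\delta_{j_0+2}$ in $A_4$ and $-\delta_{j_0+1}$ in $A_{-1}$. The weights $\omega_4=1$ and $\omega_{-1}=1+\delta_{j_0+2}/\delta_{j_0+1}$ therefore tie the two states. A large constant $\omega_0$ gives (G1) as before, now using the terms $\omega_0\lambda(\tau-1)$ with $\lambda=(\delta_{j_1}+\delta_{j_1+1})/2$. The guards at offset $-1$ again give (G2).

**Link Voters.** The voter $v(a,e,2.5)$ now ranks the party at offset $0$ of $e$ in position $r+\sigma_e+(1-\sigma_a)$. Her contribution is therefore $\equiv\frac{\kappa_r}{2}(\sigma_a-\sigma_e)^2$. Using these voters and Lemma 5, we obtain $\Phi=\Phi_0+Q$ on proper actions, where

$$Q=\sum_{e=\{a,b\}}\Big((|E|+1)(\sigma_a-\sigma_e)^2+(\sigma_b-\sigma_e)^2\Big).$$

We have $Q\le|E|$ exactly when every edge copies the state of its first endpoint, and then $Q$ is the size of the cut. Some proper action has $Q\ge|E|+1$. Hence every improper action has $\Phi\ge\Phi_0+|E|+2$.

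**The Favored Party.** Round the weights. Add a permanent coalition party $p_F$ so far to the right that every voter ranks it last. This does not change the points of $F$. In every action, the total number of points is the same number $Z$, and $p_F$ receives the same number $Z_F>0$. Put

$$b_1=M(\Phi_0+c-\tfrac12),\quad b_2=M(\Phi_0+|E|+\tfrac12),\quad \varphi=1-\frac{b_2}{Z},\quad \rho=\frac{Z_F}{Z-b_1}.$$

Some action has $Q=0$, so $\Phi_0\ge0$. Some action gives $F$ more than $b_2$ points, so $0<b_1<b_2<Z-Z_F$. Thus $\varphi,\rho\in(0,1)$.

**Correctness.** An action meets both objectives exactly when the points of $F$ lie in $[b_1,b_2]$. This holds exactly when it is proper and $c\le Q\le|E|$. Such an action exists if and only if there is a cut with at least $c$ edges.

A set of fewer than $k$ spoilers misses some site. Since $2(T-1)\ge k$, it extends to an action that also misses that site. This action is improper and violates (OBJ-C). By Lemma 1, so does the smaller set. The size bounds are as in C.1. ∎

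### C.3 Proof of Theorem 10

We reduce from the following problem. There are $t$ variables with disjoint nonempty domains $D_1,\ldots,D_t$, and a list of forbidden pairs of values from different domains. We must choose one value per variable without using a forbidden pair.

Let $\nu$ be the total number of values. Identify them with the integers $3\nu u^2+u$, for $1\le u\le\nu$. The sum of two values determines $u+u'$ and $u^2+u'^2$, and hence the unordered pair. Let $h$ be the largest value plus one, so that all values lie in $[2,h-1]$.

**Construction.** Take $T=2t$, $\Delta=h+1$ and $\epsilon=1/(40T)$. Variable $\alpha$ has a *primary* site $a=2\alpha-1$ and a *mirror* site $\bar a=2\alpha$. Put

$$\eta=s_1-s_{j_0+1}>0,\qquad w_0=\max\left(T2^{T+1},\lceil2j_0^2/\eta\rceil\right),\qquad w_a=w_0+2^a,\qquad W=\sum_{a=1}^Tw_a.$$

Every site $a$ has $h$ *blocks*. Block $i$ consists of

- a *bundle* of $w_a$ opposition parties at offset $i$;
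- a *wall* of $j_0$ coalition parties at offset $i+4a\epsilon$;
- a pad of $L$ opposition parties at offset $i+\frac15$.

For each $i\in D_\alpha$, *mark* block $i$ of the primary site of $\alpha$ and block $h+1-i$ of its mirror site. In each marked block, move the bundle and the wall left by $\epsilon$.

The budget is $k=(h-1)W$. The state $X_a=i$ keeps bundle $i$ and all walls and pads of site $a$, and deletes the other bundles. A wall whose first party has rank $r$ receives

$$\bar s(r)=s_r+\cdots+s_{r+j_0-1}$$

points.

**Step 1: Guards.** Put a guard on every bundle. She ranks her bundle first, then her wall, then her pad. If $x$ parties of the bundle survive, her near part is $\bar s(1)-\Lambda(x)$, where $\Lambda(x)=\bar s(1)-\bar s(1+x)$. The function $\Lambda$ is nondecreasing, at most $j_0$, and concave for $x\ge j_0$. Also $\Lambda(0)=0$ and $\Lambda(1)=\eta$.

Give a guard on a bundle of size $w$ the weight $\omega=w/\Lambda(w)\ge w/j_0$. Consider the difference $\Lambda(x)-x\Lambda(w)/w$. It vanishes at $x=0$ and $x=w$. For $1\le x\le j_0$, it is at least $\eta-j_0^2/w\ge\eta/2$. By concavity, it is then at least $\eta/(2w)$ for $j_0\le x<w$. With $\gamma=\eta/(2j_0)$, we obtain

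$$\omega\Lambda(x)=x\ \text{ for }x\in\{0,w\},\qquad \omega\Lambda(x)\ge x+\gamma\ \text{ for }0<x<w.$$

If an action deletes $y$ pad parties, then $W+y$ bundle parties survive. So the sum of $\omega\Lambda(x)$ over all guards equals $W$ if the action deletes only whole bundles, and is at least $W+\gamma$ otherwise.

Suppose that only whole bundles are deleted, and that $n_a$ bundles survive in site $a$. Then $\sum_an_aw_a=W$. If $\sum_an_a>T$, the left side is at least $(T+1)w_0>W$. If $\sum_an_a<T$, it is at most $(T-1)(w_0+2^T)<W$. Hence

$$\sum_an_a=T,\qquad \sum_an_a2^a=\sum_a2^a.$$

A sum of $T$ powers of two with a repeated term has fewer than $T$ ones in binary. So every $n_a$ equals $1$, and the action is proper. This proves (G1). Condition (G2) holds because $\Lambda(w)\ge\eta$ and $\omega\ge1$.

**Step 2: Plain Link Voters.** Fix sites $a<b$. For $r\ge j_0$ and bits $p,p'$, the coefficient of $pp'$ in $\bar s(r+w_ap+w_bp')$ is

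$$\Gamma(r)=\bar s(r)-\bar s(r+w_a)-\bar s(r+w_b)+\bar s(r+w_a+w_b).$$

This is the sum of $\kappa_{r+u+u'+u''}$ over $0\le u<j_0$, $0\le u'<w_a$ and $0\le u''<w_b$. Let $\kappa_*=\min\{\kappa_r:j_0\le r\le m\}$. Then $\kappa_*\le\Gamma(r)\le j_0$ for $j_0\le r\le m$.

For $2\le c\le2h-2$, the *plain voter* $v^{ab}_c$ is $v(a,b,c+\frac12)$. Every party of a block $i$ has offset in $[i-\epsilon,i+\frac15]$. By (1), this voter prefers all of block $j$ of $b$ to all of block $i$ of $a$ if $i+j\le c$, and the reverse otherwise.

Let $i+j=c$ with $1\le i,j\le h-1$. Wall $i$ of $a$ and wall $j$ of $b$ are preceded by the same bundles of these two sites: those of $a$ with index above $i$, and those of $b$ with index at most $j$. So each of the two walls starts at a rank

$$r+w_a[X_a>i]+w_b[X_b\le j].$$

Let $Z_{ab}$ be the number of running parties in the sites between $a$ and $b$. The values of $r$ for the two walls are

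$$Z_{ab}+1+L+(L+j_0)(h-i+j)\qquad\text{and}\qquad Z_{ab}+1+(L+j_0)(h-i+j-1).$$

Both exceed $L$, and both depend on $(i,j)$ only through $j-i$. The rank of every wall outside these pairs depends on at most one state. Therefore

$$\Phi_{v^{ab}_c}\equiv\sum_{\substack{i+j=c\\1\le i,j\le h-1}}g_{ab}(j-i)\,[X_a>i]\,[X_b\le j]. \tag{2}$$

Here $g_{ab}(j-i)$ is the sum of $\Gamma$ at the two values of $r$. The function $g_{ab}$ is defined on $[2-h,h-2]$, takes values in $[\kappa_*,2j_0]$, and does not depend on $c$.

**Step 3: Cancellation.** Call a proper action *mirrored* if $X_{\bar a}=h+1-X_a$ for every primary site $a$. For all primary sites $a<b$ and all $2\le c\le 2h-2$, give

$$v^{ab}_c\ \text{ the weight }\ \kappa_*^{-2}\,g_{\bar ab}(c-h),\qquad v^{\bar ab}_c\ \text{ the weight }\ \kappa_*^{-2}\,g_{ab}(c-h).$$

Each weight is at least $1/\kappa_*$. By (2), the first family gives the product $[X_a>i][X_b\le j]$ the coefficient

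$$\kappa_*^{-2}\,g_{\bar ab}(i+j-h)\,g_{ab}(j-i).$$

The second family gives $[X_{\bar a}>h-i][X_b\le j]$ the same coefficient, through $c=h-i+j$. On mirrored actions, $[X_a>i]+[X_{\bar a}>h-i]=1$. So on mirrored actions the total contribution of these voters agrees with a separable function.

**Step 4: Forbidden Pairs.** Let $a<b$ be sites, and let block $i$ of $a$ and block $j$ of $b$ be marked. Suppose that no other marked pair in these two sites has index sum $i+j$. Define the *shifted voter*

$$v'=v\big(a,b,\ i+j+(4a-\tfrac32)\epsilon\big).$$

Compare her with the plain voter $v^{ab}_{i+j-1}$. By (1), they can disagree only on two parties whose block indices sum to $i+j$. They disagree exactly when the two offsets sum to less than $i+j+(4a-\frac32)\epsilon$. There are four cases.

- If a pad is involved, the offsets sum to at least $i+j+\frac15-\epsilon$, so the voters agree.
- If a wall of $b$ is involved, they sum to at least $i+j+(4b-2)\epsilon$, so the voters agree.
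- For a wall of $a$ and a bundle of $b$, the voters disagree exactly when both blocks are marked.
- The order of two bundles does not affect the rank of any wall.

Thus the only wall whose rank changes is wall $i$ of $a$, which falls behind bundle $j$ of $b$. In its rank, $[X_b<j]$ is replaced by $[X_b\le j]$. Hence, for some $L<r\le m$,

$$\Phi_{v'}-\Phi_{v^{ab}_{i+j-1}}\equiv\Gamma(r)\,[X_a>i]\,[X_b=j]. \tag{3}$$

Now let $(i,j)$ be a forbidden pair, with primary sites $a<b$. Transfer weight $1/\Gamma(r)$ from the plain voter to the shifted voter for block $i$ of $a$ and block $j$ of $b$. Do the same for block $h+1-i$ of $\bar a$ and block $j$ of $b$.

The uniqueness assumption holds in both cases. The domains are disjoint and sums determine pairs, so either $i+j$ or $j-i$ determines $(i,j)$. For the same reason, each plain voter takes part in at most one transfer, and her weight stays nonnegative.

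By (3), up to separable terms, the two transfers add on mirrored actions

$$\big([X_a>i]+[X_a<i]\big)[X_b=j]=[X_b=j]-[X_a=i][X_b=j].$$

Let $\Psi_1$ be the contribution of the voters of Steps 3 and 4. Let $V$ count the forbidden pairs used by the primary states. We have found an explicit separable function $U_1$ such that

$$\Psi_1-U_1=-V\quad\text{on mirrored actions}.$$

The total weight of these voters and the coefficients of $U_1$ are bounded by a polynomial in $m$ and $1/\kappa_*$. So we can compute a number $B_1$, bounded by such a polynomial, with $|\Psi_1-U_1|\le B_1$ on all proper actions.

**Step 5: Enforcing the Mirrors.** For a primary site $a$, let $X'_a=h+1-X_{\bar a}$. Then $[X_{\bar a}\le h-i]=[X'_a>i]$, so (2) gives

$$\Phi_{v^{a\bar a}_h}\equiv-J_a,\qquad J_a=\frac12\sum_{i=1}^{h-1}g_{a\bar a}(h-2i)\big([X_a>i]-[X'_a>i]\big)^2.$$

Here $J_a=0$ if $X_a=X'_a$, and $J_a\ge\kappa_*/2$ otherwise. Add each of these voters with weight $2(B_1+1)/\kappa_*$.

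**Correctness.** The contribution $\Psi$ of all link voters satisfies $\Psi\equiv Q$, where

$$Q=\Psi_1-U_1-\frac{2(B_1+1)}{\kappa_*}\sum_{a\text{ primary}}J_a-\sum_{\alpha=1}^t[X_{2\alpha-1}\notin D_\alpha].$$

If an action is mirrored and its primary states form a solution, then $Q=0$. Every other proper action has $Q\le-1$.

Apply Lemma 5 with $U=Q-\Psi$. If there is a solution, some action has $\Phi=\Phi_0$. Otherwise every action has $\Phi\le\Phi_0-1$.

Round the weights. Choose $\varphi$ so that, after $k$ deletions, (OBJ-C) asks for at least $M(\Phi_0-\frac12)$ coalition points. As before, a value $\varphi\notin(0,1]$ decides the instance outright. By Corollary 2, control succeeds exactly when there is a solution.

**Size.** The numbers $k$, $d$, $\Omega$ and $|F|$ are at most $2^{O(t)}\nu^{O(1)}$, and $\gamma$ is a constant. Hence $L$ and $m$ obey a bound of the same form. The reduction takes time polynomial in $m$, so

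$$N\le2^{O(t)}\nu^{O(1)}$$

in the compact representation. If the rule is polynomially curved, then $1/\kappa_*\le m^{O(1)}$. By Lemma 5 we then have $n\le m^{O(1)}$, so the bound also holds in the extensive representation.

For the clique problem, take the classes as domains and the non-edges as forbidden pairs. A polynomial algorithm for CC-DOP would solve it in time $2^{O(t)}\nu^{O(1)}$, giving FPT = W[1].

For 3-coloring, split the vertices into $t\le\lceil\sqrt{n_G}\rceil$ groups of size at most $\lceil\sqrt{n_G}\rceil$. The values of a group are its proper colorings, and conflicting colorings are forbidden. Then $N\le2^{O(\sqrt{n_G})}$. An $N^{o(\log N)}$ algorithm would therefore take time $2^{o(n_G)}$, contradicting ETH.

Finally, setting $\rho=0$ gives the same bounds for CCFP-DOP. ∎
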